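# Nearly Tight Bounds on the Number of Black-Box Entailment Tests for a Fixed Possibilistic Knowledge Base

Claude

*Autonomous unpublished manuscript*

## Abstract

Hollunder's proof method reduces possibilistic entailment to tests for classical entailment. It finds the necessity degree of a query with logarithmically many tests, but spends linearly many on the possibility degree.

We determine how far the second bound can be improved when the knowledge base is fixed, the query is a black box, and only tests involving the query are counted. The answer depends on the number $n$ of possibility-valued formulas and on the *width* $k$, a Helly number that measures how far the possible conclusions are from being closed under conjunction. Every knowledge base needs at least $k$ tests, and $O(k^2\log^3 n)$ tests always suffice. These tests are of Hollunder's kind, although selecting them may take exponential time.

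We then construct knowledge bases with $n=O(k^2)$ that need $\Omega(k^2/\log k)$ tests, even with randomization and arbitrary Boolean tests. Hence the worst-case number of tests is $\min\{n,k^2\}$ up to powers of $\log n$. Both bounds apply to the terminological logic $\mathcal{ALCN}$.

## 1 Introduction

Possibilistic logic attaches lower bounds on necessity or possibility to classical formulas (see [4] for a survey). Hollunder [9] showed that any test for classical entailment can serve as its inference engine. Each test asks whether some subset of the knowledge base, stripped of its weights, entails the query. An existing reasoner, for instance a terminological one, can therefore be used unchanged.

The two kinds of weight have different costs. For necessity degrees the relevant subsets form a chain, and binary search applies. For possibility degrees there is one subset for each of the $n$ possibility-valued formulas, plus one more, and all of them may have to be tried. Hollunder observes that these subsets need not be ordered by logical strength, which blocks binary search. This leaves open whether other tests would do better.

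We study this question for a fixed knowledge base. A method may analyze the knowledge base free of charge, but it learns about the query only through entailment tests. If the possibility-valued formulas are independent atoms, $n$ tests are easily seen to be necessary. The real issue is how much can be gained from logical dependencies among the formulas.

We measure these dependencies by the *width*. This is the least $k$ such that a conjunction is entailed with a given possibility degree as soon as all its subconjunctions with at most $k$ members are. Necessity has this property with $k=1$. Our results are as follows.

- For every knowledge base of width $k$, the possibility degree of a query can be found with $O(k^2\log^3 n)$ tests whose premises are subsets of the knowledge base (Theorem 3.4). We bound only the number of tests, not the work of selecting them.
- Every deterministic method needs $k$ tests. If no possibility-valued formula is redundant, it also needs $\log_2 n$ tests (Proposition 4.2).
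- There are knowledge bases of width less than $2m$, with $m^2+m-1$ formulas, that need $\Omega(m^2/\log m)$ tests (Theorem 4.4). This holds even for randomized methods that may test arbitrary Boolean combinations involving the query.

Thus the exponent 2 is optimal. Hollunder's count can be improved by a power of $n$ whenever the width is at most $n^{1/2-\varepsilon}$. At width $O(\sqrt n)$ it is already optimal in the worst case, up to a logarithmic factor.

The black-box assumption matters. In propositional logic one can rename the symbols of several tests apart and merge them into one instance, as long as all of them together. Complexity results such as those of [5] permit this kind of rewriting and so do not address our question.

The closest earlier work concerns AND-decision trees. For one threshold, our problem is to evaluate a monotone DNF by such a tree, and the width corresponds to the hitting set complexity of Knop, Lovett, McGuire, and Yuan [11]. The greedy argument of [11], combined with the binary search of Loff and Mukhopadhyay [13], gives $O(k\log n\log N)$ Boolean tests. Here $N$ is the number of consistent truth assignments to the formulas of the knowledge base. It can be exponential in $n$, and then this bound saves nothing. Theorem 4.4 shows that $\log N$ cannot be replaced in it by any power of $\log n$. Helly numbers also govern the communication problems of Kane, Livni, Moran, and Yehudayoff [10], but there a whole example can be transmitted at unit cost.

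Our upper bound borrows the strategy of the hypergraph container method [1, 14], in particular the use of a probabilistic potential by Campos and Samotij [3]. The hard knowledge bases are a many-colour version of Yannakakis's clique versus independent set problem [15]. They were suggested by the polynomial gaps for down-set thresholds in [8], and their analysis follows the information-theoretic approach to set disjointness [2].

Section 2 recalls possibilistic logic and defines width and cost. Section 3 gives the method. Section 4 proves the lower bounds and treats terminological logics.

## 2 Possibilistic Logic

A *possibilistic knowledge base* $\Phi$ is a finite set of pairs $(p,\mathrm N\alpha)$ and $(p,\Pi\alpha)$, where $p$ is a first-order sentence and $0<\alpha\le1$. We write $\widehat\Phi$ for the set of sentences in these pairs.

We use the semantics of [12]. A possibility distribution $\pi$ assigns values in $[0,1]$ to the classical interpretations and to one absurd interpretation that satisfies every sentence. It takes the value 1 somewhere. It satisfies $(p,\Pi\alpha)$ if $\sup\{\pi(\omega)\mid\omega\models p\}\ge\alpha$, and it satisfies $(p,\mathrm N\alpha)$ if $\pi(\omega)\le1-\alpha$ whenever $\omega\not\models p$. A pair is entailed by $\Phi$ if every distribution satisfying $\Phi$ satisfies it.

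Let $(q_1,\Pi\beta_1),\dots,(q_n,\Pi\beta_n)$ be the possibility-valued members of $\Phi$, where $n\ge2$. Put $\beta_0=1$ and

$$\Gamma_0=\{r\mid(r,\mathrm N\gamma)\in\Phi\},\qquad \Gamma_i=\{q_i\}\cup\{r\mid(r,\mathrm N\gamma)\in\Phi,\ \gamma>1-\beta_i\}\quad(1\le i\le n).$$

The only fact we need about the semantics is Theorem 3.4 of [9].

**Proposition 2.1 (Hollunder)** *For $0<\alpha\le1$, we have $\Phi\models(p,\Pi\alpha)$ iff $\Gamma_i\models p$ for some $i\in\{0,\dots,n\}$ with $\beta_i\ge\alpha$.*

The *possibility degree* of a query $p$ is therefore

$$\deg(p)=\max\{\beta_i\mid\Gamma_i\models p\},\qquad\max\emptyset:=0.$$

We assume $\deg(\bot)<1$, since otherwise every query has degree 1.

A *state* is a satisfiable conjunction that contains, for each $r\in\widehat\Phi$, either $r$ or $\neg r$. Let $W$ be the set of states. For $\Gamma\subseteq\widehat\Phi$, let $[\Gamma]$ be the set of states that entail $\Gamma$, and put $S_i=[\Gamma_i]$. With a query $p$ we associate

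$$Z(p)=\{z\in W\mid z\wedge\neg p\text{ is satisfiable}\}.$$

Then $\Gamma\not\models p$ iff $Z(p)$ meets $[\Gamma]$. Call $Z\subseteq W$ an *$\alpha$-transversal* if it meets every $S_i$ with $\beta_i\ge\alpha$. Proposition 2.1 says that

$$\deg(p)<\alpha\quad\text{iff}\quad Z(p)\text{ is an $\alpha$-transversal}.\tag{1}$$

The *width* of $\Phi$ is the largest size of an inclusion-minimal $\alpha$-transversal, over all $0<\alpha\le1$. The next proposition shows that it depends only on the consequences of $\Phi$.

**Proposition 2.2** *The width is the least $k$ with the following property. For all $\alpha$ and all sentences $p_1,\dots,p_s$, if $\Phi\models(\bigwedge_{j\in J}p_j,\Pi\alpha)$ for every $J$ of size at most $k$, then $\Phi\models(p_1\wedge\dots\wedge p_s,\Pi\alpha)$.*

*Proof.* We have $Z(\bigwedge_jp_j)=\bigcup_jZ(p_j)$. If this union is an $\alpha$-transversal, it contains a minimal one. Choose one $p_j$ for each state of the minimal one. By (1), the chosen subconjunction has degree less than $\alpha$, so the width has the property. Conversely, if $Z$ is a minimal $\alpha$-transversal, the sentences $\neg z$ with $z\in Z$ violate the property for every $k<|Z|$. □

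For example, $\{(x_1,\Pi1),\dots,(x_n,\Pi1)\}$ with distinct atoms has width $n$. In contrast, consider

$$\{(\textit{John}:(\ge i\ \textit{child})\sqcap(\le i+n-1\ \textit{child}),\ \Pi1)\mid1\le i\le n\}.$$

None of these assertions entails another, but the width is 2. A state is determined by the number of John's children. Among the numbers in a transversal, it suffices to keep the nearest one on each side of $n$.

It remains to say what a method is. A *plain test* asks whether $\Gamma\models p$, where $\Gamma\subseteq\widehat\Phi$. A *general test* asks whether $\theta(p)$ is unsatisfiable, where $\theta(p)$ is a Boolean combination of $p$ and arbitrary fixed sentences. Every plain test is a general test.

A *method for $\Phi$* is a finite binary decision tree, with tests at its inner nodes and numbers at its leaves, that returns $\deg(p)$ for every sentence $p$. Its *cost* is its depth. A *randomized method* is a probability distribution on finitely many decision trees that returns $\deg(p)$ with probability at least $2/3$ for every $p$. Its cost is the largest depth of these trees. Proposition 2.1 yields a method with plain tests and cost $n+1$.

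## 3 A Proof Method for Knowledge Bases of Small Width

This section shows that $O(k^2\log^3n)$ plain tests suffice, where $k$ is the width of $\Phi$.

Call an index $v$ *refuted* once we know that $\Gamma_v\not\models p$. A single negative answer to the test $\bigcup_{v\in C}\Gamma_v\models p$ refutes all of $C$. A positive answer refutes nothing, but it lets us narrow down the states in which a countermodel of $p$ can lie. We will choose $C$ so that either outcome is useful.

Put

$$\ell=\lceil\log_2(n+1)\rceil,\qquad b=2k\ell,\qquad c=4(b+1).$$

For the next three lemmas, fix a nonempty set $V\subseteq\{0,\dots,n\}$. For a state $z$ and a finite sequence $B$ over $V$, let $h(z,B)$ be the number of entries $v$ of $B$, counted with multiplicity, for which $z\in S_v$. For nonempty $U\subseteq W$ define

$$g_U(B)=\min_{z\in U}h(z,B),\qquad\psi(U)=\log_2\mathbf E\big[2^{g_U(B)}\big],$$

where the expectation is over a uniformly random $B\in V^b$. Note that $0\le\psi(U)\le b$.

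The width is used only in the first lemma, which provides a starting point with large potential $\psi$.

**Lemma 3.1** *Let $\alpha>\deg(\bot)$, and suppose that $\beta_v\ge\alpha$ for all $v\in V$. Then there is an $i$ with $\beta_i\ge\alpha$ and $\psi(S_i)\ge\ell$.*

*Proof.* Since $\alpha>\deg(\bot)$, every $S_i$ with $\beta_i\ge\alpha$ is nonempty. Fix $B\in V^b$ and let $Y=\{z\in W\mid h(z,B)<2\ell\}$.

Suppose that $Y$ is an $\alpha$-transversal. Then it contains an $\alpha$-transversal $Y'$ with at most $k$ states. As $Y'$ meets $S_v$ for every entry $v$ of $B$, we get

$$b\le\sum_{z\in Y'}h(z,B)<2k\ell=b,$$

a contradiction.

Hence some $S_i$ with $\beta_i\ge\alpha$ is disjoint from $Y$, which means that $g_{S_i}(B)\ge2\ell$. So for every $B$,

$$\sum_{i:\,\beta_i\ge\alpha}2^{g_{S_i}(B)}\ge2^{2\ell}.$$

The sum has at most $2^\ell$ terms, so one of them has expectation at least $2^\ell$. □

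**Lemma 3.2** *For every nonempty $U\subseteq W$ there is a set $C(U)\subseteq V$ such that*

1. *$|C(U)|\ge|V|\,\psi(U)/c$, and*
2. *$\psi(U\setminus S_v)\ge(1+1/c)\,\psi(U)$ for every $v\in C(U)$ with $U\setminus S_v\ne\emptyset$.*

*Proof.* Write $g=g_U$, $\psi=\psi(U)$ and $\Psi=2^\psi$. Let $Bv$ denote $B$ with $v$ appended, and put

$$\delta_v=\mathbf E\big[2^{g(Bv)}\big]/\Psi-1.$$

Since $g(B)\le g(Bv)\le g(B)+1$, we have $0\le\delta_v\le1$. Let $\bar\delta$ be the average of $\delta_v$ over $V$.

We first bound $\bar\delta$ from below. Take $B'\in V^{b+1}$, and let $B'_{-j}$ be $B'$ without its $j$th entry. Choose $z\in U$ with $h(z,B')=g(B')$. Deleting an entry never increases $g$, and deleting any of the $g(B')$ entries counted by $h(z,B')$ lowers $g$ by one. Therefore

$$\sum_{j=1}^{b+1}\Big(2^{g(B')}-2^{g(B'_{-j})}\Big)\ \ge\ \tfrac12\,g(B')\,2^{g(B')}.$$

Now let $B'$ be uniformly random. Each term on the left has expectation $\Psi\bar\delta$. Since $g(B')\ge g(B'_{-1})$, the expectation of the right side is at least $\frac12\mathbf E[g(B)2^{g(B)}]$. By Jensen's inequality for $x\log_2x$, this is at least $\frac12\Psi\psi$. Thus

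$$\bar\delta\ge\frac{\psi}{2(b+1)}=\frac{2\psi}{c}.$$

Let $C(U)=\{v\in V\mid\delta_v\ge\psi/c\}$. From $\delta_v\le1$ we obtain $\bar\delta\le|C(U)|/|V|+\psi/c$, which proves the first claim.

For the second claim, every $z\in U\setminus S_v$ satisfies $h(z,B)=h(z,Bv)\ge g(Bv)$. Hence

$$\psi(U\setminus S_v)\ge\psi+\log_2(1+\delta_v)\ge\psi+\delta_v\ge(1+1/c)\,\psi,$$

where we used $\log_2(1+x)\ge x$ on $[0,1]$. □

The next lemma turns this into a procedure whose cost is proportional to the share of $V$ that it refutes.

**Lemma 3.3** *Suppose that $\psi(S_i)\ge\ell$ and $\Gamma_i\not\models p$. Then one can find a nonempty set $C\subseteq V$ with $\Gamma_v\not\models p$ for all $v\in C$, using at most $2c^2|C|/|V|$ plain tests.*

*Proof.* We maintain sets $\Gamma\subseteq\widehat\Phi$ and $U\subseteq W$ with

$$\emptyset\ne Z(p)\cap[\Gamma]\subseteq U.\tag{2}$$

Initially $\Gamma=\Gamma_i$ and $U=S_i$. In each round, list $C(U)$ as $v_1,\dots,v_s$ and put

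$$\Delta_j=\Gamma\cup\Gamma_{v_1}\cup\dots\cup\Gamma_{v_j}\qquad(0\le j\le s).$$

Test whether $\Delta_s\models p$.

*Case 1:* $\Delta_s\not\models p$. Then no $\Gamma_v$ with $v\in C(U)$ entails $p$, and we return $C=C(U)$.

*Case 2:* $\Delta_s\models p$. By (2), $\Delta_0\not\models p$. Binary search finds, with at most $\ell$ tests, a $j$ such that $\Delta_{j-1}\not\models p$ and $\Delta_j\models p$. The set $Z(p)\cap[\Delta_{j-1}]$ is then nonempty, contained in $U$, and disjoint from $S_{v_j}$. Replace $\Gamma$ by $\Delta_{j-1}$ and $U$ by $U\setminus S_{v_j}$. This preserves (2), and we start another round.

By Lemma 3.2, at the start of round $t$ we have

$$\psi(U)\ge\ell(1+1/c)^{t-1}\ge\ell t/c.$$

As $\psi(U)\le b$, the procedure stops. If it stops in round $t$, then $|C|/|V|\ge\ell t/c^2$, and in particular $C\neq\emptyset$. The number of tests is at most $(\ell+1)t\le2\ell t\le2c^2|C|/|V|$. □

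We can now prove the main result of this section.

**Theorem 3.4** *Every knowledge base of width $k$ with $n$ possibility-valued formulas has a deterministic method of cost $O(k^2\log^3n)$ that uses only plain tests.*

*Proof.* We maintain a number $d$ with $\deg(\bot)\le d\le\deg(p)$, and the set $A$ of unrefuted indices $v$ with $\beta_v>d$. Initially $d=\deg(\bot)$, which does not depend on the query. When $A$ is empty we have $\deg(p)=d$.

While $A$ is nonempty, perform the following phase. Choose a median $\alpha$ among the weights $\beta_v$ with $v\in A$, so that at least half of them are at least $\alpha$ and at least half are at most $\alpha$. Let $V=\{v\in A\mid\beta_v\ge\alpha\}$. Take $i$ from Lemma 3.1 (it need not belong to $A$), and test whether $\Gamma_i\models p$.

- If so, set $d=\beta_i$. This removes at least half of $A$.
- If not, apply Lemma 3.3 and remove the resulting set $C$ from $A$.

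Suppose that a phase starts with $|A|=a$ and removes $s\ge1$ indices. In the first case it uses $1\le2s/a$ tests. In the second case $|V|\ge a/2$, so Lemma 3.3 uses at least one and at most $4c^2s/a$ tests. Either way, the whole phase uses at most

$$8c^2\,\frac sa\ \le\ 8c^2\Big(\frac1a+\frac1{a-1}+\dots+\frac1{a-s+1}\Big)$$

tests. Summing over the phases gives at most $8c^2(1+\ln(n+1))=O(k^2\log^3n)$. □

The method can be computed from $\Phi$ and the list $W$ of its states, although this may take exponential time.

## 4 Lower Bounds and Their Application to Terminological Logics

This section shows that Theorem 3.4 is nearly optimal. All lower bounds allow general tests.

### 4.1 Bounds for every knowledge base

We first reduce general tests to a simple form. Let $e$ be a propositional atom, and for $Z\subseteq W$ put

$$p_Z=\neg\Big(e\wedge\bigvee_{z\in Z}z\Big).$$

**Lemma 4.1** *Suppose that $e$ occurs neither in $\Phi$ nor in the fixed sentences of a general test $\theta$. Then $Z(p_Z)=Z$. Moreover, either the answer of $\theta$ on $p_Z$ is the same for all $Z$, or there is a set $T\subseteq W$ such that, for all $Z$, the sentence $\theta(p_Z)$ is satisfiable iff $Z\cap T\ne\emptyset$.*

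*Proof.* The first claim holds because states are satisfiable, mutually exclusive, and do not mention $e$.

If $\theta(\top)$ has a model, making $e$ false in it gives a model of $\theta(p_Z)$ for every $Z$. Otherwise every model of $\theta(p_Z)$ falsifies $p_Z$. In that case $\theta(p_Z)$ is satisfiable iff $Z$ meets $T=\{z\in W\mid\theta(\bot)\wedge z\text{ is satisfiable}\}$. □

Given a deterministic or randomized method, choose an atom $e$ that occurs neither in $\Phi$ nor in any of its tests, and skip the tests with constant answers. We may then regard the method as working on a hidden set $Z\subseteq W$, with questions of the form "does $Z$ meet $T$?"

Call $\Phi$ *irredundant* if no possibility-valued member is entailed by the remaining members.

**Proposition 4.2** *Let $\Phi$ have width $k$. Every deterministic method for $\Phi$ has cost at least $k$, and every randomized method has cost at least $k/3$. If $\Phi$ is irredundant, every deterministic method also has cost at least $\log_2n$.*

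*Proof.* Let $Z$ be a minimal $\alpha$-transversal of size $k$, and let $z\in Z$. By (1), the correct outputs for $Z$ and $Z\setminus\{z\}$ differ. A tree that is correct on both must, on input $Z$, ask about a set $T$ with $T\cap Z=\{z\}$. Different states $z$ require different questions, which gives the bound $k$. A randomized method is correct on both inputs with probability at least $1/3$, so it asks at least $k/3$ questions on $Z$ in expectation.

Now let $\Phi$ be irredundant, and let $1\le i\le n$. By Proposition 2.1, the only index $l$ with $\beta_l\ge\beta_i$ and $\Gamma_l\models q_i$ is $l=i$. In particular $\deg(q_i)=\beta_i$.

Suppose that $Z(q_i)$ and $Z(q_j)$ reach the same leaf. Then $\beta_i=\beta_j$. Their union $Z(q_i\wedge q_j)$ gives the same answers along this path, so it also reaches that leaf. Hence some $\Gamma_l$ with $\beta_l=\beta_i$ entails both $q_i$ and $q_j$, which forces $i=l=j$. The tree therefore has at least $n$ leaves. □

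Together with Theorem 3.4, this shows that the optimal deterministic cost of each irredundant knowledge base is polynomially related to $k+\log n$.

### 4.2 A quadratic lower bound

Let $m\ge16$ be a power of two. Take an atom $x_v$ for every cell $v=(r,a)$ of the grid $\{0,\dots,m-1\}^2$. For $1\le j<m$, the *$j$-partner* of $v$ is the cell $v^j=(r,a\oplus j)$, where $\oplus$ is bitwise exclusive or. For each $j$ this divides the cells into pairs. Any two distinct cells in the same row $r$ are $j$-partners for exactly one $j$. Put

$$q_j=\bigwedge_v(x_v\vee x_{v^j}),\qquad\Phi_m=\{(x_v,\Pi1)\mid v\text{ a cell}\}\cup\{(q_j,\Pi1)\mid1\le j<m\}.$$

This knowledge base has $m^2+m-1$ members. Its states correspond to the truth assignments to the atoms $x_v$. All weights are 1, so we drop $\alpha$: a set of assignments is a transversal iff it contains a model of each $x_v$ and a model of each $q_j$.

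**Lemma 4.3** *The width of $\Phi_m$ is at most $2m-1$.*

*Proof.* From a given transversal choose a model $z_j$ of $q_j$ for each $j$. Two atoms in the same row cannot both be false in all of $z_1,\dots,z_{m-1}$, because some $q_j$ contains their disjunction. So at most $m$ atoms, one per row, are false in all the $z_j$. Adding one member of the transversal for each of these atoms gives a transversal of size at most $2m-1$. □

In this proof the same $m-1$ models serve all $m$ rows. A method cannot share its work in this way, because the models can behave independently in different rows.

**Theorem 4.4** *Every randomized method for $\Phi_m$, even with general tests, has cost greater than $m^2/(800\ln m)$.*

*Proof.* Consider a method of cost $t$, working on a hidden set $Z$ as in Section 4.1. Say that it *accepts* if it returns 0. This is the correct output iff $Z$ is a transversal.

*(1.) A random input.* Choose assignments $z_1,\dots,z_{m-1}$ as follows. For each $j$ and each pair $\{v,v^j\}$, an independent fair coin decides which one of $x_v,x_{v^j}$ is true in $z_j$; the other is false. Then $z_j\models q_j$. Let $Z=\{z_1,\dots,z_{m-1}\}$.

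Put $\sigma_{jv}=1$ if $x_v$ is false in $z_j$, and $\sigma_{jv}=-1$ otherwise. Let $F_v$ be the event that $\sigma_{jv}=1$ for all $j$. It has probability $2^{1-m}$, and $Z$ is a transversal iff no $F_v$ occurs. Since $m^22^{1-m}<0.01$, correctness of the method gives

$$\Pr[\text{accept}]\ge0.66,\qquad\Pr[\text{accept}\mid F_v]\le1/3\quad\text{for every }v.\tag{3}$$

*(2.) The record of a run.* Let $R$ consist of the chosen tree together with, for each set $T$ asked about, the least $j$ with $z_j\in T$, or 0 if there is none. The record $R$ determines the output. For a given tree it has at most $m^t$ values.

Each entry of a record is a conjunction of conditions on individual assignments: the entry $j\ge1$ says that $z_1,\dots,z_{j-1}\notin T$ and $z_j\in T$, and the entry 0 says that no $z_j$ is in $T$. So the inputs producing a given record form a product set. Consequently $z_1,\dots,z_{m-1}$ remain independent given $R$.

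*(3.) A cell about which little is known.* Put $\epsilon_{jv}=\mathbf E[\sigma_{jv}\mid R]$, and measure information in nats. The tree is independent of the coins, so the mutual information between $R$ and all the coins is at most $t\ln m$. As the coins are independent, the sum of their individual mutual informations with $R$ is also at most $t\ln m$.

A $\pm1$-valued variable with mean $\epsilon$ has entropy at most $\ln2-\epsilon^2/2$. Hence the coin that determines $\sigma_{jv}$ contributes at least $\mathbf E[\epsilon_{jv}^2]/2$ to that sum. Each coin determines two of the variables $\sigma_{jv}$, so

$$\sum_v\sum_j\mathbf E[\epsilon_{jv}^2]\le4t\ln m.$$

We can therefore fix a cell $v$ with

$$\eta:=\sum_j\mathbf E[\epsilon_{jv}^2]\le\frac{4t\ln m}{m^2}.\tag{4}$$

*(4.) The method overlooks $F_v$.* Put $X=\sum_j\epsilon_{jv}$ and $Q=\sum_j\epsilon_{jv}^2$. For $j\ne j'$, conditional independence gives

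$$\mathbf E[\epsilon_{jv}\epsilon_{j'v}]=\mathbf E\big[\mathbf E[\sigma_{jv}\sigma_{j'v}\mid R]\big]=\mathbf E[\sigma_{jv}\sigma_{j'v}]=0.$$

Thus $\mathbf E[X^2]=\mathbf E[Q]=\eta$. Call a record *good* if $|X|\le1/4$ and $Q\le1/4$. By Markov's inequality, the record fails to be good with probability at most $16\eta+4\eta=20\eta$.

By conditional independence again,

$$L:=\frac{\Pr[F_v\mid R]}{\Pr[F_v]}=\prod_j(1+\epsilon_{jv}).$$

For a good record we have $|\epsilon_{jv}|\le1/2$ for all $j$. Since $1+x\ge\exp(x-x^2)$ for $|x|\le1/2$, a good record satisfies

$$L\ge\exp(X-Q)\ge\exp(-1/2)>0.6.$$

Acceptance is determined by $R$, so Bayes' rule and (3) yield

$$\frac13\ \ge\ \Pr[\text{accept}\mid F_v]=\mathbf E[L\cdot\mathbf 1_{\text{accept}}]\ \ge\ 0.6\,(0.66-20\eta).$$

If $\eta\le1/200$, the right side is at least $0.336$, which is impossible. Hence $\eta>1/200$, and (4) gives the theorem. □

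**Corollary 4.5** *For $n,k\ge2$, consider the largest optimal cost among knowledge bases with at most $n$ possibility-valued formulas and width at most $k$. It is at least*

$$\Omega\Big(\frac{\min\{n,k^2\}}{\log n}\Big)\qquad\text{and at most}\qquad\min\{n+1,\ O(k^2\log^3n)\}.$$

*This holds for deterministic and for randomized methods, with plain or with general tests.*

*Proof.* The upper bounds come from Proposition 2.1 and Theorem 3.4. For the lower bound, take the largest power of two $m$ with $2m\le k$ and $2m^2\le n$, and apply Lemma 4.3 and Theorem 4.4. If there is no such $m\ge16$, then $\min\{n,k^2\}$ is bounded by a constant, and Proposition 4.2 applied to two independent atoms suffices. □

At width 1, statement (1) shows that $\deg(p)\ge\alpha$ iff $\bigcup_{\beta_i\ge\alpha}\Gamma_i\models p$. Binary search over $\alpha$ then takes $O(\log n)$ tests, as it does for necessity. A variant of our construction shows that this cost is already out of reach at width 3.

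We use the *clique versus independent set problem* of a graph $G$ [15]. One party holds a clique of $G$, the other holds an independent set, and they must decide whether the two sets intersect. Göös, Pitassi, and Watson [6] give graphs with an unbounded number $s$ of vertices for which every deterministic protocol exchanges at least $(\log s)^{2-o(1)}$ bits.

**Proposition 4.6** *For infinitely many $n$ there is a knowledge base with $n$ possibility-valued formulas and width at most 3 for which every deterministic method has cost at least $(\log n)^{2-o(1)}$.*

*Proof.* Take such a graph and an atom $x_v$ for each vertex. Let $q$ be the conjunction of $x_u\vee x_v$ over all edges. Let $q'$ be the same conjunction over all pairs of distinct nonadjacent vertices. Give $q$, $q'$ and all the atoms the weight $\Pi1$.

The models of $q$ are the assignments whose false atoms form an independent set. The models of $q'$ are those whose false atoms form a clique. So if $z\models q$ and $z'\models q'$, at most one atom is false in both. As in Lemma 4.3, the width is at most 3.

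Moreover, $\{z,z'\}$ is a transversal iff the corresponding independent set and clique are disjoint. The two parties can answer "does $\{z,z'\}$ meet $T$?" with one bit each. A method of cost $t$ thus yields a protocol with $2t$ bits. □

### 4.3 The terminological case

In the possibilistic extension of $\mathcal{ALCN}$ from [9], the weighted sentences and the queries are terminological axioms and assertions. Our upper and lower bounds both stay within this language.

**Proposition 4.7** *For a possibilistic $\mathcal{ALCN}$ knowledge base with rational weights, the method of Theorem 3.4 can be computed. When the query is an axiom or an assertion, each of its tests is a subsumption or instantiation problem over a subset of $\widehat\Phi$.*

*The lower bounds of Theorem 4.4 and Proposition 4.6 hold even if the TBox is empty and all weighted sentences and all queries are concept assertions about a single object.*

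*Proof.* Boolean combinations of $\mathcal{ALCN}$ axioms and assertions, together with the unique name assumption, can be expressed in two-variable logic with counting. Satisfiability in that logic is decidable [7]. Hence $W$ can be computed, and with it the method. Its tests are plain, so they have the stated form.

For the lower bounds, fix an object $o$. Read $x_v$ as $o:X_v$ and $e$ as $o:E$, with distinct primitive concepts $X_v$ and $E$. Every Boolean combination of these assertions is equivalent to a single concept assertion about $o$. This covers the knowledge bases and all the queries $p_Z$ used in the proofs. □

## 5 Conclusion

For a fixed knowledge base and black-box queries, we have determined the worst-case number of classical entailment tests needed for possibility degrees. In terms of the number $n$ of possibility-valued formulas and the width $k$, it is $\min\{n,k^2\}$ up to powers of $\log n$. Tests of Hollunder's kind attain this bound. In the worst case, neither randomization nor arbitrary Boolean tests improve it by more than such factors.

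Two questions remain. For constant width at least 3, the worst-case deterministic cost lies between $(\log n)^{2-o(1)}$ (for infinitely many $n$) and $O(\log^3n)$, and we do not know the exponent. We also do not know whether the tests of Theorem 3.4 can be selected in polynomial time from a polynomial-size compilation of the knowledge base. A positive answer would make the saving available to terminological systems that answer many queries against the same knowledge base.
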